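# Sharp Stability Thresholds for Core-Elements in Nonparametric Additive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Core-NAM method fits an additive model from a sketch that keeps the $r$ largest entries in each column of the spline design matrix. Its nonsymmetric linear system has so far been assumed invertible, and its error bounds require the sketch to be close to the full matrix. We ask whether the method is sound at every budget. For cyclic B-spline terms whose covariates have uniform marginals and may be dependent across terms, we find two sharp thresholds. With main effects, the method is stable at every budget if and only if the degree is at most six. With cubic tensor products, it is stable at every budget if and only if the terms involve at most two covariates. Below the thresholds, an oracle inequality holds once $r$ exceeds a multiple of the logarithm of the basis dimension, whatever the sample size. Above them, keeping more elements can increase the risk of a lightly penalized fit by a power of the sample size. A different selection rule of the same cost removes the restriction on interactions.

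**KEYWORDS**
B-spline; Oracle inequality; Penalized least squares; Subset selection; Tensor product

## 1. Introduction

Nonparametric additive models express a regression function as a sum of smooth terms in a few covariates each (Stone 1985, 1994). They are commonly fitted by penalized splines (Eilers and Marx 1996). Large environmental applications use main effects, spatial terms, and space-time terms in three covariates (Wood et al. 2017).

To make such fits affordable, Li, Zhang, and Meng (2024) proposed Core-NAM, building on the core-elements method for linear models (Li et al. 2024). The method forms a sketch $\mathbf X^*$ from the $r$ largest entries in each column of the design matrix $\mathbf X$, and replaces $\mathbf X^\top$ by $\mathbf X^{*\top}$ in the penalized normal equations. Xue et al. (2025) have since applied it to alternating least squares.

All three articles assume that the sketched system is nonsingular. Their relative error bounds require $\|\mathbf X-\mathbf X^*\|_2/\|\mathbf X\|_2$ to be small, whereas this ratio is close to one at the budgets that make the method attractive. The bounds also suggest that adding elements can only help. This article determines when the estimator exists and is accurate without a closeness assumption, and shows that adding elements can hurt.

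Our approach has several precedents. Fourier symbols govern the stability of spline collocation and its variants (Arnold and Wendland 1985; Schneider 2003) and of generalized sampling (Unser and Aldroubi 1994). Recovery of splines from local averages is studied by Sun and Zhou (2002) and Devaraj, Massopust, and Yugesh (2019), and our positivity result for narrow windows is of that type. We also use the exponential splines of Schoenberg (1973). Two related phenomena are that thresholding can destroy positive definiteness (Guillot and Rajaratnam 2012), and that interpolation at knot averages can be unstable at high degree on nonuniform knots (Jia 1988). To our knowledge, none of this work determines the effect of thresholding B-splines at an arbitrary level.

**Major contributions.** *First, we prove a risk dichotomy.* If an explicit symbol is positive, the estimator exists for every penalty and has variance $O(\sigma^2/r)$. If the symbol changes sign, the variance under light penalization is larger by a diverging factor. *Second, we locate two thresholds exactly.* The symbol is positive at all budgets for main effects precisely up to degree six, and for cubic splines precisely up to pairwise interactions. *Third, we repair the selection rule.* Ranking entries by distance from the center of the basis function gives stability for cubic interactions of every order.

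Section 2 fixes the setting, and Section 3 introduces the symbol and the new rule. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Lebesgue $L^2$ norm of a function, and $\|\cdot\|_2$ for the spectral norm. Inequalities between matrices are entrywise. Positive constants $c,C$ may change between occurrences. They never depend on $n,q,r,\sigma,f$, the smoothing parameters, or the failure probability $\delta$.

### 2.1. Additive Models with B-Spline Terms

Let $\mathbb T=\mathbb R/\mathbb Z$, and fix the number of terms $p$ and the interaction order $\ell$. We observe $n$ iid copies from

$$y_i=f(\boldsymbol x_i)+\varepsilon_i,\qquad f(\boldsymbol x_i)=\sum_{j=1}^p f_j(x_{ij}),\qquad x_{ij}\in\mathbb T^\ell .$$

The function $f$ is bounded. The noise is independent of the covariates, with mean zero and variance $\sigma^2$.

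**Condition 1.** The joint density of $\boldsymbol x_i$ is positive and Lipschitz, and each $x_{ij}$ is uniform on $\mathbb T^\ell$.

Let $M=M_m$ be the centered B-spline of degree $k=m-1\ge1$, that is, the density of a sum of $m$ independent uniform variables on $[-1/2,1/2]$. Put $B(u)=\prod_{h=1}^\ell M(u_h)$. With $q\ge2m$ knots per axis, each term has the $Q=q^\ell$ basis functions $B(qx-\nu)$, $\nu\in\mathbb Z_q^\ell$, whose arguments are reduced modulo $q$ to $[-q/2,q/2)^\ell$. The design matrix $\mathbf X$ has $d=pQ$ columns.

Let $f_{\boldsymbol\beta}$ be the additive spline with coefficients $\boldsymbol\beta$. For identifiability, we restrict $\boldsymbol\beta$ to the subspace $\mathcal V$ on which its $p$ blocks have equal sums. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal V$.

### 2.2. Core-Elements Estimation

Given a sketch $\mathbf X^*$ with $r$ retained entries per column and a positive semidefinite penalty $\mathbf S$, the estimator $\widetilde{\boldsymbol\beta}\in\mathcal V$ solves

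$$\boldsymbol\Pi(\mathbf X^{*\top}\mathbf X+\mathbf S)\widetilde{\boldsymbol\beta}=\boldsymbol\Pi\mathbf X^{*\top}\boldsymbol y. \tag{1}$$

This is equation (8) of Li, Zhang, and Meng (2024) with the identifiability constraint made explicit. We say that the estimator *exists* if the system is nonsingular on $\mathcal V$. Its risk is

$$\mathcal R=\mathbb E\big(\|f_{\widetilde{\boldsymbol\beta}}-f\|^2\mid \boldsymbol x_1,\dots,\boldsymbol x_n\big).$$

Let $\mathbf U_h$ be the cyclic shift along axis $h$. A *difference penalty* of fixed order $\kappa\ge1$ is block diagonal, with $j$th block $\lambda_j\sum_h\{(\mathbf I-\mathbf U_h)^\top(\mathbf I-\mathbf U_h)\}^\kappa$, where $\lambda_j\ge0$.

## 3. Method

**Load and windows.** We measure the budget $s=rd$ by the *load*

$$\theta=\frac{s}{pn}=\frac{rQ}{n}\in(0,m^\ell],$$

the average number of retained entries per observation and term. The full matrix has load $m^\ell$.

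We call the rule of Core-NAM the *magnitude rule*. It approximately keeps the observations for which $qx_{ij}-\nu$ lies in the window $D_\theta=\{B>\tau\}$, where $\tau$ is chosen so that $D_\theta$ has volume $\theta$. Algorithm 1 defines the *cube rule*, whose window $D_\theta$ is the centered open cube of volume $\theta$. The two rules coincide when $\ell=1$.

> **Algorithm 1.** Core-elements with the cube rule
> 1. In column $(j,\nu)$, keep the entries of the $r$ observations with the smallest values of $\|qx_{ij}-\nu\|_\infty$.
> 2. Set all other entries to zero, obtaining $\mathbf X^*$.
> 3. Solve (1).

**Computational cost.** Only the ranking key changes, and only nonzero entries need ranking. Selection therefore still takes $O(\operatorname{nnz}(\mathbf X))$ time, and the later steps are unchanged.

**The symbol.** Define $\Phi(x,\omega)=\sum_{\nu\in\mathbb Z}M(x-\nu)\cos(\nu\omega)$ and

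$$g_\theta(\omega)=\frac1\theta\int_{D_\theta}\prod_{h=1}^\ell M(u_h)\Phi(u_h,\omega_h)\,du,\qquad \omega\in[-\pi,\pi]^\ell. \tag{2}$$

Up to sampling error, each diagonal block of $r^{-1}\mathbf X^{*\top}\mathbf X$ multiplies a coefficient vector of frequency $\omega$ by $g_\theta(\omega)$. We call a rule *stable* at load $\theta$ if $\min_\omega g_\theta(\omega)>0$, and *unstable* if this minimum is negative. Since $g_\theta(0)>0$, an unstable symbol vanishes at some frequency.

## 4. Theoretical Results

### 4.1. Risk Dichotomy

**Theorem 1.** Assume Condition 1 and use either rule. For $\delta\in(0,1)$, let

$$\eta=\frac1q+\sqrt{\frac{\log(d/\delta)}r}.$$

(i) Suppose the rule is stable at every load in $(0,\theta_1]$. There are $c,C>0$ such that, if $\theta\le\theta_1$ and $\eta\le c$, the following holds with probability at least $1-\delta$. For every positive semidefinite $\mathbf S$, the estimator exists and

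$$\mathcal R\le C\left[\frac{\sigma^2}{r}+\inf_{\boldsymbol\beta\in\mathcal V}\left\{\|f-f_{\boldsymbol\beta}\|_\infty^2+\frac{\boldsymbol\beta^\top\mathbf S\boldsymbol\beta}{s}\right\}\right].$$

(ii) Suppose the rule is unstable at $\theta_0$. There is $c>0$ such that, if $|\theta-\theta_0|\le c$ and $\eta\le c$, the following holds with probability at least $1-\delta$. For every difference penalty with $\min_j\lambda_j\le cr$, either the estimator does not exist or, for every $f$,

$$\mathcal R\ge \frac{c}{\eta}\cdot\frac{\sigma^2}{r}.$$

Part (i) allows $r$ to be a large multiple of $\log(d/\delta)$, however large $n$ is. Part (ii) needs only one lightly penalized term.

**Remark 1.** Row and column sums give $\|\mathbf X^*\|_2^2\le pr$, while the vector of ones gives $\|\mathbf X\|_2^2\ge pn/Q$. Hence $\|\mathbf X-\mathbf X^*\|_2/\|\mathbf X\|_2\ge1-\sqrt\theta$. Theorem 2 of Li, Zhang, and Meng (2024), which holds for arbitrary responses, is therefore inapplicable when $s\ll n$. Their ozone analysis has $s/n$ of order $10^{-4}$. Under the regression model, Theorem 1(i) is uniform as $s/n\to0$.

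### 4.2. Sharp Thresholds

**Theorem 2 (Main effects).** Let $\ell=1$ and use the magnitude rule.

(i) If $k\le6$, the rule is stable at every load.

(ii) If $k\ge7$, it is unstable at $\theta=3$.

(iii) For every degree, it is stable at all $\theta\le2$. For each $\theta>2$, it is unstable at $\theta$ for all sufficiently large degrees.

The failure has a simple cause. At load three, each row keeps its largest entry and the two neighboring entries. At high degree the neighbors together outweigh the central entry, so the sketch reverses the sign of an alternating coefficient vector. The small discarded entries are what restore the correct sign in the full matrix.

**Theorem 3 (Interactions).**

(i) For cubic splines, the magnitude rule is stable at every load if $\ell\le2$.

(ii) For cubic splines and every $\ell\ge3$, it is unstable at some load.

(iii) For every $\ell$, the cube rule is stable at every load if $k\le6$, and at all $\theta\le2^\ell$ for any degree.

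Among sketches with $r$ entries per column, the magnitude rule minimizes the Frobenius norm of $\mathbf X-\mathbf X^*$. Theorem 3 shows that this criterion can prefer an unstable sketch to a stable one.

**Corollary 1.** Assume Condition 1. Let the $f_j$ be Hölder smooth of order $\alpha\in(1,m]$, and take $\mathbf S=\mathbf 0$ and $q\asymp s^{1/(2\alpha+\ell)}$. As $s\to\infty$, with probability tending to one,

$$\mathcal R\lesssim s^{-2\alpha/(2\alpha+\ell)}$$

uniformly over each stable range of loads in Theorems 2 and 3. At loads sufficiently near an unstable one, either the estimator does not exist or

$$\mathcal R\gtrsim s^{-(2\alpha-1)/(2\alpha+\ell)}.$$

The first rate is the minimax rate for $s$ complete observations (Stone 1985, 1994). Small loads are stable for every $k$ and $\ell$, as shown in Appendix A.2. Thus, raising the load from a small constant to an unstable value multiplies the risk by at least a constant times $n^{1/(2\alpha+\ell)}$.

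### 4.3. The Role of Boundaries

The cyclic assumption cannot simply be dropped from Theorem 1(i), even for cubic main effects.

**Proposition 1.** Let $p=\ell=1$, $k=3$, $x_i=i/n$, and $\mathbf S=\mathbf 0$. Use the noncyclic P-spline basis $M(qx-\nu)$, $-1\le\nu\le q+1$, on $[0,1]$, and the magnitude rule with $2\le r<n/q$. If the estimator exists, then

$$\mathcal R\ge\frac{\sigma^2n^2}{1200\,(rq)^3}.$$

At a fixed budget, this risk diverges as the sample grows, because two boundary columns select the same observations.

## 5. Concluding Remarks

In the cyclic setting, Core-NAM is sound at every budget for cubic main effects and for cubic pairwise interactions. It is not sound at every budget for cubic terms in three or more covariates, where the cube rule provides a remedy.

The estimator depends on the basis as well as on the spline space. Our results concern the B-spline basis of P-splines, and do not cover the cubic regression spline basis used in the experiments of Li, Zhang, and Meng (2024). We also leave open the thresholds of the magnitude rule for noncubic interactions, and models that mix terms of different orders.

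## Appendix: Proofs

We use the following standard facts (Schoenberg 1973; Schumaker 2007). The function $M$ is even and strictly decreasing on $[0,m/2]$, with Fourier transform $\{\sin(\omega/2)/(\omega/2)\}^m$. The integer translates of $B$ sum to one and are locally linearly independent. Periodic Hölder functions of order $\alpha\le m$ have uniform spline approximation error $O(q^{-\alpha})$.

### A.1. Proof of Theorem 2

The function $\Phi$ is even in both arguments and $\Phi(\cdot,0)=1$. We may therefore fix $\omega\in(0,\pi]$ and write $\Phi=\Phi_m=\Phi(\cdot,\omega)$.

**Lemma 1.**

(a) $\Phi$ is nonincreasing on $[0,1]$ and nonnegative on $[0,1/2]$. Moreover, $\Phi(0)>0$ and $\int_0^1\Phi\ge0$.

(b) On $[0,3/2]$, $\Phi$ changes sign at most once.

(c) If $\omega\ge\pi/3$, then $\Phi(3/2)\le0$.

*Proof.* Let $\phi_m(x)=\sum_\nu M_m(x-\nu)e^{\mathrm i\nu\omega}$, whose real part is $\Phi_m$. Then

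$$\phi_m(x+1)=e^{\mathrm i\omega}\phi_m(x),\qquad \phi_m(-x)=\overline{\phi_m(x)},$$

$$\phi_{m+1}'(x)=2\mathrm i\sin(\omega/2)e^{\mathrm i\omega/2}\phi_m(x-1/2).$$

Let $I_j=(j/2,(j+1)/2)$, and let $\Sigma_j$ be the closed sector of arguments $[j\omega/2,(j+1)\omega/2]$, including the origin. We claim that $\phi_m(I_j)\subset\Sigma_j$ for all $j$. By the two symmetries, it suffices to check $j=0$, which is clear for $m=1$.

If the claim holds for $m$, then $\phi_{m+1}'(I_j)\subset\mathrm i\Sigma_j$. Hence $\operatorname{Im}\phi_{m+1}$ and $\operatorname{Im}(e^{-\mathrm i\omega/2}\phi_{m+1})$ are nondecreasing on $I_0$. The first vanishes at $0$ and the second at $1/2$. This proves the claim for $m+1$.

The sectors give the first sentence of (a). The second follows from $\Phi_m(0)=2\int_0^{1/2}\Phi_{m-1}$, by induction, and from $\int_0^1\Phi_m=\Phi_{m+1}(1/2)$. On $I_2$, the sectors give $\Phi'\le0$ if $\omega\le2\pi/3$, and $\Phi\le0$ if $\omega\ge\pi/2$. This proves (b). Finally, $\phi_m(3/2)$ lies on the ray $\Sigma_2\cap\Sigma_3$ of argument $3\omega/2$, which proves (c). ∎

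Put $J(a)=2\int_0^aM\Phi$, so that $g_\theta(\omega)=J(\theta/2)/\theta$.

**Part (iii).** By Lemma 1(a), $H(x)=\int_0^x\Phi$ is concave and nonnegative on $[0,1]$, and positive for small $x>0$. Thus, for $0<a\le1$,

$$J(a)/2=M(a)H(a)+\int_0^a(-M')H>0.$$

For the converse, set $\omega_j=\omega+2\pi j$ and $\xi_j=2\sin(\omega/2)/|\omega_j|$. Poisson summation gives

$$\Phi(x)=\sum_{j\in\mathbb Z}\widehat M(\omega_j)\cos(\omega_jx),\qquad |\widehat M(\omega_j)|=\xi_j^m. \tag{3}$$

Given $a>1$, choose $\omega<\pi$ with $\sin(a\omega)<0$. As $m\to\infty$, (3) gives $\Phi_m(x)/\xi_0^m\to\cos\omega x$. The local limit theorem gives $M_m(x)/M_m(0)\to1$. Both limits are uniform on $[0,a]$, so

$$\frac{J(a)}{M_m(0)\xi_0^m}\longrightarrow\frac{2\sin(a\omega)}{\omega}<0.$$

**Part (i).** Lemma 1(b) implies $J(a)\ge\min\{J(1),J(3/2)\}$ on $[1,3/2]$. It remains to treat $a\ge3/2$.

Let $Z(t)=\sum_j\xi_j^t$. By (3), $J(\infty)=Z(2m)>0$. This settles $m\le3$, because $M$ then vanishes beyond $3/2$. Assume $4\le m\le7$.

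If $\omega\le\pi/3$, then $|\Phi|\le1$ and Chebyshev's inequality give

$$J(a)\ge(3/\pi)^{14}-\frac{7/12}{9/4}>\frac12-\frac7{27}>0.$$

If $\omega\ge\pi/3$, use $\Phi(3/2)\le0$ and the bound $|\Phi'|\le2Z(m-1)$ from (3). They give

$$J(a)\ge Z(2m)-4Z(m-1)\int(x-3/2)_+M_m(x)\,dx.$$

By Jensen's inequality, the integral is nondecreasing in $m$. At $m=7$, the truncated power formula for $M_7$ gives the value $(2^8-7)/8!$. Therefore

$$J(a)\ge Z(2m)-\frac{83}{3360}Z(m-1). \tag{4}$$

Evaluating (3) at zero for $m=2,4,6$, with $t=\cos\omega$, yields

$$Z(2)=1,\qquad Z(4)=\frac{2+t}3,\qquad Z(6)=\frac{16+13t+t^2}{30}.$$

In particular, $Z(6)-\frac25Z(4)=(1+t)(8+t)/30\ge0$. Since $\log Z$ is convex, for $m=5,6,7$ we obtain

$$\frac{Z(2m)}{Z(m-1)}\ge\left\{\frac{Z(6)}{Z(4)}\right\}^{(m+1)/2}\ge\left(\frac25\right)^4.$$

The same lower bound $(2/5)^4$ holds for $m=4$, because $Z(8)\ge(2/5)^2Z(4)\ge4/75$ and $Z(3)\le1$. As $16/625>83/3360$, the right side of (4) is positive.

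**Part (ii).** Take $\omega=\pi$, so that $\Phi(1\pm x)=-\Phi(x)$. Then

$$J(3/2)=-2\int_0^{1/2}\Phi\,\Delta_m,\qquad \Delta_m(x)=M_m(x-1)+M_m(x+1)-M_m(x).$$

Monotonicity gives $\Delta_m\ge0$ for $|x|\ge1/2$. On $[0,1/2]$, direct expansion gives

$$5040\,\Delta_8(x)=-34+2310x^2-1190x^4+350x^6-91x^7\ge2000x^2-34.$$

On this interval, $\Phi_8''=-4\Phi_6\le0$, and $\Phi_8(1/2)=0$. Hence $1-2x\le\Phi_8(x)/\Phi_8(0)\le1$, and

$$\frac{5040}{\Phi_8(0)}\int_0^{1/2}\Phi_8\Delta_8\ge\frac{2000}{96}-17>0.$$

This proves the case $m=8$. Next, $\Delta_{m+1}(x)=\int_{x-1/2}^{x+1/2}\Delta_m$. For $|x|\le1/2$, it follows that $5040\,\Delta_9(x)\ge2000/24-34>0$. By induction, $\Delta_m>0$ on $[-1/2,1/2]$ for all $m\ge9$, so again $J(3/2)<0$. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

The *symbol* of a circulant matrix on $\mathbb Z_q^\ell$ lists its eigenvalues on the vectors $(e^{\mathrm i\nu\cdot\omega})_\nu$. Here $\omega$ ranges over the Fourier frequencies $(2\pi/q)\mathbb Z^\ell$, reduced to $[-\pi,\pi]^\ell$. Let $\mathbf G$ be block diagonal, with $p$ circulant blocks of symbol $g_\theta$. Let $\mathbf W$ be the circulant matrix with symbol

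$$w_\theta(\omega)=\frac1\theta\int_{[0,1]^\ell}\Big|\sum_{\nu\in\mathbb Z^\ell}(B1_{D_\theta})(u-\nu)e^{\mathrm i\nu\cdot\omega}\Big|^2du.$$

Both symbols are jointly continuous in $(\theta,\omega)$. We need three further properties.

- The symbol $g_\theta$ is Lipschitz in $\omega$, uniformly in $\theta$, by (2).
- It extends continuously to $\theta=0$, with value $B(0)\prod_h\Phi(0,\omega_h)>0$. In particular, small loads are always stable.
- We have $w_\theta>0$. Indeed, some open ball in $D_\theta$ avoids the boundaries of all integer translates of $D_\theta$. On this ball, the sum defining $w_\theta$ is not identically zero, by local linear independence.

Let $A_\nu$ be the cube of side $1/q$ centered at $\nu/q$. Define the symmetric matrix $\mathbf K$ to have zero diagonal blocks and, for $j\ne j'$, entries

$$K_{j\nu,j'\nu'}=Q\Pr(x_{ij}\in A_\nu,\ x_{ij'}\in A_{\nu'}).$$

These entries are $O(1/Q)$, and neighboring entries in a block differ by $O(1/(qQ))$. Hence $\|\mathbf K\|_2\le C$ and $\|(\mathbf I-\mathbf U_h)\mathbf K\|_2\le C/q$, with the shift acting blockwise. By Parseval's identity,

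$$\|\mathbf R\mathbf K\|_2+\|\mathbf K\mathbf R\|_2\le C/q \tag{5}$$

whenever $\mathbf R$ is block diagonal with circulant blocks whose symbols are $O(\|\omega\|)$.

**Lemma 2.** If $\eta\le1/3$, then with probability at least $1-\delta$,

$$\|r^{-1}\mathbf X^{*\top}\mathbf X-\mathbf G-g_\theta(0)\mathbf K\|_2\le C\eta,$$

and every diagonal block of $r^{-1}\mathbf X^{*\top}\mathbf X^*$ is within $C\eta$ of $\mathbf W$. The constant is uniform in $\theta$.

*Proof.* Let $\boldsymbol z^\top$ be a row of $\mathbf X$. Obtain $\boldsymbol z_t$ by keeping the entries with $qx_{ij}-\nu\in D_t$, with the conventions $\boldsymbol z_0=\mathbf 0$ and $\boldsymbol z_t=\boldsymbol z$ for $t\ge m^\ell$. Let $\mathbf X_t$ be the matrix with these rows. Note that $\|\boldsymbol z\|^2\le\|\boldsymbol z\|_1=p$.

For $t'\le t$, we claim that

$$\text{all row and column sums of } n\mathbb E(\boldsymbol z_t-\boldsymbol z_{t'})\boldsymbol z^\top \text{ are at most } Cr(t-t')/\theta. \tag{6}$$

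Since the density is bounded, it suffices to check this for the uniform distribution. Each block is then circulant, with row and column sums at most $n(t-t')/Q$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). For iid $d\times d$ matrices with $\|\mathbf Y_i\|_2\le p$ and $n\max(\|\mathbb E\mathbf Y_i\mathbf Y_i^\top\|_2,\|\mathbb E\mathbf Y_i^\top\mathbf Y_i\|_2)\le v$, it gives

$$\Pr\Big\{\Big\|\sum_{i=1}^n(\mathbf Y_i-\mathbb E\mathbf Y_i)\Big\|_2\ge u\Big\}\le2d\exp\Big(-\frac{u^2}{2v+4pu/3}\Big).$$

Take $\mathbf Y=\boldsymbol z_t\boldsymbol z^\top$ or $\boldsymbol z_t\boldsymbol z_t^\top$, with $t\le2\theta$. The row sums of $\mathbf Y\mathbf Y^\top$ and $\mathbf Y^\top\mathbf Y$ are at most $p$ times the row and column sums of $\boldsymbol z_t\boldsymbol z^\top$, respectively. Thus (6) permits $v=Cr$.

Put $t_\pm=(1\pm3\eta)\theta$. With probability at least $1-\delta/2$, the four matrices $\mathbf X_{t_\pm}^\top\mathbf X$ and $\mathbf X_{t_\pm}^\top\mathbf X_{t_\pm}$ are within $C\eta r$ of their means.

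The number of observations in a window of volume $t\le m^\ell$ is binomial with mean $rt/\theta$. Chernoff's bound and a union bound give

$$\mathbf X_{t_-}\le\mathbf X^*\le\mathbf X_{t_+}$$

except with probability $2de^{-2\eta^2r}\le\delta/2$. The upper inequality is automatic if $t_+>m^\ell$.

The spectral norm is monotone on nonnegative matrices, and

$$\mathbf 0\le\boldsymbol z_t\boldsymbol z_t^\top-\boldsymbol z_{t'}\boldsymbol z_{t'}^\top\le(\boldsymbol z_t-\boldsymbol z_{t'})\boldsymbol z^\top+\boldsymbol z(\boldsymbol z_t-\boldsymbol z_{t'})^\top.$$

It now follows from (6) that $\mathbf X^{*\top}\mathbf X$ and $\mathbf X^{*\top}\mathbf X^*$ are within $C\eta r$ of $n\mathbb E\boldsymbol z_\theta\boldsymbol z^\top$ and $n\mathbb E\boldsymbol z_\theta\boldsymbol z_\theta^\top$, respectively.

After division by $r$, the diagonal blocks of these two means are circulant, with symbols $g_\theta$ and $w_\theta$. Here we use the uniform marginals and the symmetry of $D_\theta$ under coordinate reflections. Let $\rho_{jj'}$ be the density of $(x_{ij},x_{ij'})$. In an off-diagonal block, the first normalized mean has entries

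$$g_\theta(0)Q^{-1}\{\rho_{jj'}(\nu/q,\nu'/q)+O(1/q)\}.$$

So does $g_\theta(0)\mathbf K$. Their difference therefore has norm $O(1/q)$. ∎

The Gram symbol of the translates of $B$ lies in $[(2/\pi)^{2m\ell},1]$. For $\boldsymbol\beta\in\mathcal V$, the components of $f_{\boldsymbol\beta}$ have equal means, so the cross terms in $\|f_{\boldsymbol\beta}\|^2$ are nonnegative. Consequently,

$$c\|\boldsymbol\beta\|^2/Q\le\|f_{\boldsymbol\beta}\|^2\le p\|\boldsymbol\beta\|^2/Q,\qquad\boldsymbol\beta\in\mathcal V. \tag{7}$$

We now work on the event of Lemma 2.

**Part (i).** By compactness, $g_\theta\ge c$ for all $\theta\in[0,\theta_1]$. The matrix $\mathbf T=\{\mathbf G/g_\theta(0)\}^{1/2}$ has bounded inverse and symbol $1+O(\|\omega\|)$. It preserves block sums, and hence $\mathcal V$. By (5),

$$\|\mathbf G+g_\theta(0)\mathbf K-g_\theta(0)\mathbf T(\mathbf I+\mathbf K)\mathbf T\|_2\le C/q.$$

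For $\boldsymbol v\in\mathcal V$, let $u_j$ be the step function equal to $v_{j\nu}$ on $A_\nu$. The density is bounded below and the $u_j$ have equal means. Thus

$$\boldsymbol v^\top(\mathbf I+\mathbf K)\boldsymbol v=Q\,\mathbb E\Big\{\sum_ju_j(x_{ij})\Big\}^2\ge cQ\sum_j\|u_j\|^2=c\|\boldsymbol v\|^2.$$

For small $\eta$, Lemma 2 now gives

$$\boldsymbol v^\top\mathbf X^{*\top}\mathbf X\boldsymbol v\ge cr\|\boldsymbol v\|^2,\qquad\boldsymbol v\in\mathcal V.$$

This proves existence for every $\mathbf S$.

Fix $\boldsymbol\beta\in\mathcal V$, and put $\boldsymbol e=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$ and $\boldsymbol b=\mathbf X^{*\top}(\boldsymbol y-\mathbf X\boldsymbol\beta)$. Multiply (1) by $\boldsymbol e^\top$ and use $-\boldsymbol e^\top\mathbf S\boldsymbol\beta\le\boldsymbol e^\top\mathbf S\boldsymbol e+\boldsymbol\beta^\top\mathbf S\boldsymbol\beta/4$. We obtain

$$cr\|\boldsymbol e\|^2\le\|\boldsymbol e\|\|\boldsymbol b\|+\boldsymbol\beta^\top\mathbf S\boldsymbol\beta/4,$$

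so $\|\boldsymbol e\|^2\le C(\|\boldsymbol b\|^2/r^2+\boldsymbol\beta^\top\mathbf S\boldsymbol\beta/r)$. Each column of $\mathbf X^*$ has at most $r$ nonzero entries, all in $[0,1]$. Hence, conditionally on the covariates,

$$\mathbb E\|\boldsymbol b\|^2\le dr\sigma^2+dr^2\|f-f_{\boldsymbol\beta}\|_\infty^2.$$

Now (7) and the triangle inequality prove part (i).

**Part (ii).** Choose $\omega^*$ with $g_{\theta_0}(\omega^*)<0$, and a block $j$ with $\lambda_j\le cr$. The corresponding block of $\mathbf G+\mathbf S/r$ has symbol

$$F(\omega)=g_\theta(\omega)+\frac{\lambda_j}{r}\sum_h(2-2\cos\omega_h)^\kappa.$$

If the constant in the theorem is small, $F$ is uniformly Lipschitz. It is also uniformly positive on a fixed ball around $0$, and uniformly negative on a fixed ball around $\omega^*$.

For $u$ in a small $(\ell-1)$-dimensional disc perpendicular to $\omega^*$, the segment from $u$ to $u+\omega^*$ contains a zero of $F$. It therefore contains a subsegment of length $c\eta$ on which $|F|\le\eta$. By Fubini's theorem, $\{|F|\le\eta\}$ has measure at least $c\eta$ in the frequency torus.

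Every point is within $C/q\le C\eta$ of a Fourier frequency. Hence at least $c\eta Q$ Fourier frequencies satisfy $|F|\le C\eta$. They form a symmetric set that is bounded away from zero when $\eta$ is small.

Let $\mathbf P$ be the real orthogonal projector onto these frequencies in block $j$. Then $\mathbf P\boldsymbol\Pi=\mathbf P$. Lemma 2, (5), and the positivity of $w_\theta$ give

$$\|\mathbf P(\mathbf X^{*\top}\mathbf X+\mathbf S)\|_2\le C\eta r,\qquad \operatorname{Tr}(\mathbf P\mathbf X^{*\top}\mathbf X^*)\ge cr\eta Q.$$

If the estimator exists, put $\boldsymbol e=\widetilde{\boldsymbol\beta}-\mathbb E\widetilde{\boldsymbol\beta}$, with expectations conditional on the covariates. By (1), $\mathbf P(\mathbf X^{*\top}\mathbf X+\mathbf S)\boldsymbol e=\mathbf P\mathbf X^{*\top}\boldsymbol\varepsilon$. Taking expected squared norms yields

$$C\eta^2r^2\,\mathbb E\|\boldsymbol e\|^2\ge c\sigma^2r\eta Q.$$

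Since $\mathcal R\ge\mathbb E\|f_{\boldsymbol e}\|^2$, (7) finishes the proof. ∎

For Corollary 1, take $\delta=1/q$. Then $r\asymp q^{2\alpha}$ and $\eta\asymp1/q$. Both claims follow from Theorem 1 and the approximation bound. ∎

### A.3. Proof of Theorem 3

For the cube rule, (2) is a product of $\ell$ univariate symbols at load $\theta^{1/\ell}$. Part (iii) thus follows from Theorem 2.

For the other parts, let $N=6M_4$ and $E=3\Phi_4(\cdot,\pi)$. For $0\le x\le1$,

$$N(x)=4-6x^2+3x^3,\qquad N(2-x)=x^3,\qquad E(x)=E(2-x)=1-6x^2+4x^3.$$

All numerical integrals below are rounded values of exact polynomial integrals.

**Part (ii).** Suppose $g_\theta(\pi,\dots,\pi)\ge0$ at every load. Then

$$\Gamma(\tau)=\int_{\{B>\tau B(0)\}}B(u)\prod_hE(u_h)\,du\ge0,\qquad0\le\tau\le1.$$

By Fubini's theorem,

$$\int_0^1\tau^j\Gamma(\tau)\,d\tau=2^\ell B(0)\frac{a_{j+2}^\ell}{j+1},\qquad a_j=\int_0^2(N/4)^jE.$$

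Expanding $N^j$ and using $\int_0^1x^jE=-j(j+7)/\{(j+1)(j+3)(j+4)\}$ gives, to within $10^{-6}$,

$$a_2=0.213690,\qquad a_3=0.235447,\qquad a_4=0.237177,\qquad a_5=0.232388.$$

The Cauchy–Schwarz inequality for the first three moments of $\Gamma$ requires $(a_2a_4/a_3^2)^\ell\ge3/4$. Since $a_2a_4/a_3^2<0.915$ and $0.915^4<0.71$, this fails for every $\ell\ge4$.

For $\ell=3$, integrate $\Gamma$ against the nonnegative polynomial $(1-\tau)(3\tau-2)^2$. The result is a positive multiple of

$$4a_2^3-8a_3^3+7a_4^3-\tfrac94a_5^3<-2\times10^{-4},$$

which is again a contradiction.

**Part (i).** Only $\ell=2$ remains. By symmetry, we integrate over

$$D=\{(x,y)\in[0,2]^2:N(x)N(y)>4N(b)\},\qquad0<b\le2.$$

This set lies in $[0,b]^2$, and its nonempty horizontal and vertical sections are intervals starting at zero.

*Step 1: Removing the frequencies.* Put $z=\cos^2(\omega/2)$ and $w=1-z$. For $|\nu|\le3$,

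$$\cos\nu\omega=z^3+(3-2\nu^2)z^2w+c_{|\nu|}zw^2+(-1)^\nu w^3,$$

where $(c_0,c_1,c_2,c_3)=(3,-1,-5,15)$. Thus, on $[0,2]$,

$$\Phi(\cdot,\omega)=z^3+z^2w\,\psi_1+zw^2\psi_2+w^3E/3.$$

Here $\psi_1(x)=7/3-2x^2$ and, for $0\le x\le1$,

$$\psi_2(x)=\tfrac53-4x^2+\tfrac43x^3,\qquad\psi_2(1+x)=-1-4x+4x^3.$$

The four weights are nonnegative and not all zero. It therefore suffices to prove $(\mu_1\otimes\mu_2)(D)>0$ whenever each $\mu_i$ has density $3N\psi$ for some $\psi\in\{1,\psi_1,\psi_2,E\}$.

*Step 2: All pairs except $(E,E)$.* Each such measure has the form $\mu^+-\mu^-+\mu^0$, where the three nonnegative measures occupy successive intervals from left to right. The last two may vanish. Let $\vartheta$ be the mass of $\mu^-$ divided by the mass of $\mu^+$. Then $\mu^-[0,x]\le\vartheta\mu^+[0,x]$ for every $x$.

If $\vartheta_1,\vartheta_2\le1$, integration over sections shows that discarding $\mu_1^0$ and $\mu_2^0$ cannot increase $(\mu_1\otimes\mu_2)(D)$. Bounding the two negative cross terms in the same way gives

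$$(\mu_1\otimes\mu_2)(D)\ge(1-\vartheta_1-\vartheta_2)(\mu_1^+\otimes\mu_2^+)(D). \tag{8}$$

The four ratios are bounded as follows.

- For $\psi=1$, we have $\vartheta=0$.
- For $\psi_1$, we have $\int_0^2M\psi_1=5/6$, and the positive part is at most $7/6$. Thus $\vartheta\le2/7$.
- For $\psi_2$, we have $\int_0^2M\psi_2=11/30$, and the positive part is at most $\frac23\max_{0\le x\le1}(5x/3-x^3)<5/9$. Thus $\vartheta<0.34$.
- For $E$, the signs change at $1/2$ and $3/2$. The mass of $\mu^+$ is $P=3\int_0^{1/2}NE\approx3.52768$. With $R(x)=\mu^-[0,x]$, we have $R(2)\approx2.08393$. Thus $\vartheta<0.6$.

So (8) is positive for every pair except $(E,E)$.

*Step 3: The pair $(E,E)$.* If $b\le1$, restrict the measures to $[0,1]$. Since $R(1)<1.54<P/2$, (8) again applies. If $b\ge1$, then $D$ contains $[0,1/2]^2$, and

$$(\mu\otimes\mu)(D)\ge(\mu^-\otimes\mu^-)(D)-P\{2R(b)-P\}. \tag{9}$$

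We claim that $R+N\ge\sqrt6$ on $[0.5,1.2]$. Its values on a grid, rounded down, are

| $x$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 | 1.2 |
|---|---|---|---|---|---|---|---|---|
| $R(x)+N(x)$ | 2.875 | 2.605 | 2.502 | 2.495 | 2.521 | 2.534 | 2.517 | 2.462 |

On $[0.5,1]$, we have $R''=-3(NE)'\le3N|E'|\le26$ and $N''\le6$. On $[1,1.2]$, we have $R''\le0$ and $N''\le6$. Hence $R+N$ falls below its piecewise linear interpolant by at most $0.04$ on the first interval and $0.0075$ on the second. This proves the claim, since $\sqrt6<2.45$.

Consequently, the image of $\mu^-$ under $N$ gives every half-line $(v,\infty)$ at least as much mass as Lebesgue measure on $[0.512,\sqrt6]$ does, where $0.512=N(1.2)$. Apply this comparison in each coordinate. For $L=4N(b)\in[0.512\sqrt6,6]$, it gives

$$(\mu^-\otimes\mu^-)(D)\ge\int_{L/\sqrt6}^{\sqrt6}\Big(\sqrt6-\frac Lv\Big)dv=6-L-L\log\frac6L=:\Lambda(b).$$

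The following table rounds $\Lambda$ down and $P(2R-P)$ up.

| $b$ | 1 | 1.1 | 1.15 | 1.2 | 1.25 | 1.3 | 2 |
|---|---|---|---|---|---|---|---|
| $\Lambda(b)$ | 0.37 | 0.97 | 1.34 | 1.75 | 2.17 | 2.60 | |
| $P\{2R(b)-P\}$ | | 0.18 | 0.83 | 1.32 | 1.69 | 1.95 | 2.26 |

Both $(\mu^-\otimes\mu^-)(D)$ and $R(b)$ are nondecreasing in $b$. Each value of $\Lambda$ exceeds the value of $P(2R-P)$ in the next column. Therefore (9) is positive throughout $[1,2]$. ∎

### A.4. Proof of Proposition 1

The columns $\nu=-1$ and $\nu=0$ both retain rows $1,\dots,r$. Some nontrivial combination $\boldsymbol z$ of these two columns of $\mathbf X^*$ has entries summing to zero. If the estimator exists, then $\boldsymbol z\ne\mathbf 0$.

Let $e=f_{\widetilde{\boldsymbol\beta}}-\mathbb Ef_{\widetilde{\boldsymbol\beta}}$. By (1),

$$|\boldsymbol z^\top\boldsymbol\varepsilon|=\Big|\sum_{i\le r}z_i\{e(x_i)-e(0)\}\Big|\le\|\boldsymbol z\|\frac{r^{3/2}}{n}\sup_{[0,1/q]}|e'|.$$

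On $[0,1/q]$, $e$ is a cubic polynomial. Expansion in orthonormal Legendre polynomials gives

$$\sup_{[0,1/q]}|e'|^2\le q^3\|e\|^2\sum_{j=1}^3(2j+1)j^2(j+1)^2=1200\,q^3\|e\|^2.$$

Squaring the first inequality and taking expectations yields $\sigma^2\le1200\,(rq)^3n^{-2}\mathcal R$. ∎
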